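# Out-of-distribution generalisation for a given learned channel: which models can coherent states certify?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A channel learned with coherent state probes may later be used to make predictions about non-classical light. Existing guarantees for this extrapolation either cover all pairs of channels, and converge only logarithmically, or assume that the unknown channel lies in a given class. We ask what follows from the form of the *learned* channel alone, with the unknown channel left arbitrary. For a one-mode unitary preceded by a loss $\gamma\le 1/2$, and an error $\epsilon$ on coherent states, we show that the model can be trusted up to a photon number of order $\gamma^{-1}\log(1+\gamma/\epsilon)$, and no further. We then classify all multimode Gaussian channels. Two explicit families generalise at a polynomial rate, and every other Gaussian channel generalises at the worst possible rate, $1/\sqrt{\log(1/\epsilon)}$. Even an entanglement-breaking model can agree to within $\epsilon$, on every coherent state, with a channel that transmits a qubit almost perfectly using $O(\log(1/\epsilon))$ photons.

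## I. Introduction

Optical processes are commonly characterised with laser light, since the response to coherent states determines a continuous variable (CV) channel [1,2]. An experiment fixes this response only approximately. Its result is a model, such as "a Kerr gate with one per cent loss", together with a bound on how far the device departs from that model on coherent states. Whether the model also describes the action on a cat state or a Fock state is a question of out-of-distribution generalisation.

In finite dimensions, such generalisation is well understood when both the device and the model are unitary [3,4], and it can fail badly for general channels [4]. In the CV case, Pereira, Zhuang and Banchi [5] proved that it is always possible. Their bound for general inputs applies to every pair of channels, and it tends to zero only logarithmically in the training error. They also obtained much better coherent state bounds when both channels belong to a known class. However, membership of a class is an assumption about the very device that we are testing.

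There is other information that costs nothing: we know which channel we have learned. This suggests a question. *For which learned channels does agreement on coherent states force an arbitrary device to agree, at a polynomial rate, on all inputs of bounded energy?*

In this work, we answer it for all Gaussian channels, and we find the exact order of the error for lossy one-mode gates. One might expect pure loss to behave as well as a unitary. It sends coherent states to pure states, and it is an extreme point of the set of channels [6]. In fact, any fixed amount of loss makes the rate logarithmic.

Section II states the results. Sections III and IV treat lossy gates and Gaussian channels, and Section V gives examples. Section VI compares our results with earlier work, and Section VII concludes. The longer proofs are in the appendices.

## II. Overview

We write $\rho_\alpha=|\alpha\rangle\langle\alpha|$ for a coherent state, $\|\cdot\|$ for the trace norm (or the norm of a vector), and $\|\cdot\|_\infty$ for the operator norm. Throughout,
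$$0<\epsilon\le1,\qquad L=\log(2/\epsilon),\qquad \bar n\ge1 .$$
The letters $c,C$ denote positive constants that may change between lines, and $x\asymp y$ means $cy\le x\le Cy$.

Let $\Phi$ be the learned channel. A target channel $\Psi$ is *$(\epsilon,\tau)$-consistent* with $\Phi$ if
$$\|(\Psi-\Phi)[\rho_\alpha]\|\le\epsilon\quad\text{for all }|\alpha|\le\tau .$$
This is the training guarantee of Ref. [5], except that we also allow $\tau=\infty$. We study
$$\omega_\Phi(\epsilon,\tau,\bar n)=\sup_{\Psi,\rho}\big\|((\Psi-\Phi)\otimes\mathrm{id})[\rho]\big\| .$$
Here $\Psi$ ranges over all consistent channels, and $\rho$ over states of the input and an idler with average input photon number at most $\bar n$. Thus $\omega_\Phi$ is the best possible guarantee in the energy-constrained diamond norm [7]. None of our lower bounds uses the idler, and we suppress it in the notation.

### A. Main results: Lossy gates

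Let $\mathcal L_\eta$ be the one-mode pure loss channel, with $\mathcal L_\eta[\rho_\alpha]=\rho_{\sqrt\eta\alpha}$, and let $\gamma=1-\eta$.

**Theorem 1.** *Let $\Phi=\mathcal U\circ\mathcal L_\eta$, where $\mathcal U$ is any one-mode unitary channel and $0\le\gamma\le\frac12$. Define*
$$n_*=\frac1\gamma\log\Big(1+\frac\gamma\epsilon\Big),$$
*with $n_*=1/\epsilon$ if $\gamma=0$. Then, for $L\le\tau^2\le\infty$,*
$$\omega_\Phi(\epsilon,\tau,\bar n)\asymp\min\Bigg\{1,\sqrt{\frac{\bar n}{\min\{\tau^2,n_*\}}}\Bigg\},$$
*with universal constants.*

With sufficiently bright probes, a lossless gate therefore has error of order $\sqrt{\bar n\epsilon}$. To guarantee a small error $t$ for a lossy gate, the training precision that is necessary and sufficient is
$$\epsilon=\frac{\gamma}{e^{\Theta(\gamma\bar n/t^2)}-1}.$$
The exponent is set by the number of photons *lost*, rather than the number sent.

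### B. Main results: Gaussian channels

We call a Gaussian channel *split* if it can be written as
$$\Phi[\rho]=U_{\rm out}\Big(\mathrm{Tr}_{A_2}\big[U_{\rm in}\rho U_{\rm in}^\dagger\big]\otimes\sigma\Big)U_{\rm out}^\dagger ,\tag{1}$$
where $U_{\rm in},U_{\rm out}$ are Gaussian unitaries, the input modes are divided into groups $A_1,A_2$, and $\sigma$ is a Gaussian state. Any group of modes may be empty, and an absent $\sigma$ counts as pure. We call $\Phi$ *rigid* if it has this form with $\sigma$ pure or with $A_2$ empty.

**Theorem 2.** *Let $\Phi$ be a Gaussian channel between finitely many modes. With constants depending only on $\Phi$:*

1. *If $\Phi$ is rigid, then $\omega_\Phi(\epsilon,\infty,\bar n)\le C\sqrt{\bar n}\,\epsilon^{c}$.*
2. *Otherwise, $\omega_\Phi(\epsilon,\infty,\bar n)\asymp\min\{1,\sqrt{\bar n/L}\}$.*

The upper bound in the second case holds for every channel. A Gaussian channel that is not rigid thus generalises as slowly as any channel can. If it is not even split, the device may be qualitatively different from the model.

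**Theorem 3.** *Let $\Phi$ be a Gaussian channel that is not split, and let $d\ge2$. For all sufficiently small $\epsilon$, there exist an $(\epsilon,\infty)$-consistent channel $\Psi$, an isometric encoding $\mathcal E$ of $\mathbb C^d$ into states of average photon number at most $CL$, and a decoding channel $\mathcal D$, such that*
$$\|\mathcal D\circ\Psi\circ\mathcal E-\mathrm{id}\|_\diamond\le C\epsilon^c .$$
*The constants depend only on $\Phi$ and $d$.*

## III. Out-of-distribution generalisation for lossy gates

Write $\Delta=\Psi-\Phi$, and let $P_n$ project onto states with at most $n$ input photons, for integer $n\ge1$. Let $\delta_n\le 2$ be the supremum of $\|\Delta[\rho]\|$ over states, with idler, supported on the range of $P_n$. The following elementary lemma (Appendix A) reduces all our bounds to simpler ones.

**Lemma 4.**

*(a) If $\delta_n\le C(n/\nu)^{3/4}$ for all $n\ge1$, then $\|\Delta[\rho]\|\le C'\sqrt{\bar n/\nu}$ for all inputs of average photon number at most $\bar n$, where $C'$ depends only on $C$.*

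*(b) If a unit vector $\phi$ has average photon number at most $\nu$ and $\|\Delta[|\phi\rangle\langle0|]\|\ge c$, then some input of average photon number at most $\bar n$ has $\|\Delta[\rho]\|\ge\frac29c\min\{1,\sqrt{\bar n/\nu}\}$.*

By unitary invariance of the trace norm, it suffices to prove Theorem 1 for $\Phi=\mathcal L_\eta$.

### A. The upper bound

Since $\Psi[\rho_\alpha]$ is almost pure, the environment of $\Psi$ is left close to a pure state $f_\alpha$. We control $f_\alpha$ in two ways. First, preservation of inner products forces it to vary slowly with $\alpha$. This gives the following (Appendix B).

**Lemma 5.** *If $\Psi$ is $(\epsilon,\tau)$-consistent with $\mathcal L_\eta^{\otimes m}$, where $\gamma\le\frac12$ and $\tau^2\ge2(n+m)$, then*
$$\delta_n\le C_m(\gamma+\epsilon)\,n^{(m+1)/2}.$$

Second, $e^{\gamma|\alpha|^2/2}f_\alpha$ is almost holomorphic, and a holomorphic curve in Hilbert space is determined up to an isometry by its norm. This gives a bound that vanishes with $\epsilon$ (Appendix C).

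**Lemma 6.** *If $\Psi$ is $(\epsilon,\tau)$-consistent with $\mathcal L_\eta$, where $\gamma\le\frac12$ and $\tau^2\ge256n$, then*
$$\delta_n\le Ce^{256\gamma n}(n\epsilon)^{1/5}.$$

To combine them, put
$$\lambda=\gamma+\epsilon,\qquad \ell=1+\log(\lambda/\epsilon),\qquad y=n\lambda .$$
Considering $\gamma\le\epsilon$ and $\gamma\ge\epsilon$ separately shows that $n_*\asymp\ell/\lambda$.

Suppose that $256n\le\tau^2$ and $y\le\ell/2570$. Lemma 5 gives $\delta_n\le Cy$. Since $n\epsilon=ye^{1-\ell}$, Lemma 6 gives
$$\delta_n\le Ce^{257y-\ell/5}\le Ce^{-\ell/10}\le C\ell^{-3}.$$
A weighted geometric mean of these bounds yields $\delta_n\le C(y/\ell)^{3/4}$. For all other $n$, we use $\delta_n\le2$. Hence
$$\delta_n\le C\big(n/\min\{\tau^2,n_*\}\big)^{3/4}\quad\text{for all }n,$$
and Lemma 4(a) proves the upper bound in Theorem 1.

### B. The lower bound

Loss suppresses the coherence between $|0\rangle$ and $|\beta\rangle$ because the lost light is left in the nearly orthogonal states $|0\rangle$ and $|\sqrt\gamma\beta\rangle$. Suppose that we pass the lost light through a fine grating in phase space, of spatial frequency $\kappa=\sqrt\gamma\beta$. This restores a constant fraction of the coherence. A coherent state covers many periods of the grating, so it is almost unaffected. Moreover, vacuum noise makes the probability of passing the grating almost independent of the input. An exponentially small correction then turns this post-selected map into a channel.

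Appendix D carries this out uniformly in $\gamma$. It also gives the simpler targets needed for small $\gamma/\epsilon$ and for finite $\tau$.

## IV. Out-of-distribution generalisation for Gaussian channels

The upper bounds in Theorem 2 are proved in Appendix E. Here we prove its lower bound and Theorem 3.

Every Gaussian channel has a dilation by a Gaussian unitary acting on the input $A$ and a vacuum ancilla $F$, with output $B$ and environment $E$ [8]. We may remove any output displacement. Use the unitary to identify the phase spaces $A\oplus F=B\oplus E$, and write $W(z)$ for the Weyl operators. The Stinespring isometry is then $V\psi=\psi\otimes|0\rangle_F$.

For any fixed non-zero $z_E\in E$,
$$\big\|\mathrm{Tr}_E[W(tz_E)V\rho_\alpha V^\dagger]\big\|\le2e^{-ct^2}\quad\text{for all }\alpha\text{ and all real }t.\tag{2}$$
To see this for $t>0$, choose a quadrature of $E$ that $W(tz_E)$ shifts by $t$. Its distribution in $\chi=V|\alpha\rangle$ is normal, with variance independent of $\alpha$. Let $Q$ project onto values that exceed the mean by more than $t/2$. Any contraction $X$ on $B$ commutes with $Q$, so
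$$|\langle\chi|XW(tz_E)|\chi\rangle|\le\|Q\chi\|+\|(1-Q)W(tz_E)\chi\|\le2e^{-ct^2}.$$
The case $t<0$ is symmetric.

### A. Channels that are not split

Suppose first that the projection onto $E$ along $B$ maps $A$ into itself. This projection is self-adjoint for the symplectic form, so it also preserves $F$, the symplectic complement of $A$. Phase space is then the direct sum of $A\cap B$, $A\cap E$, $F\cap B$ and $F\cap E$. These spaces are mutually symplectically orthogonal, and so each is symplectic. Choosing canonical bases gives Eq. (1), with $A_2=A\cap E$ and $\sigma$ the restriction of the ancilla state to $F\cap B$.

Hence, if $\Phi$ is not split, there is a vector $z=z_B+z_E\in A$ with $z_E\notin A$. In particular, $z_B$ and $z_E$ are both non-zero. For large $s$, let $J=\lceil e^{s^2}\rceil$ and define the grating
$$T=\sum_{|j|<J}\Big(1-\frac{|j|}J\Big)W(jsz_E)=\frac1J\Big|\sum_{j=0}^{J-1}W(jsz_E)\Big|^2\ge0 .$$
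Set
$$\Lambda[\rho]=\mathrm{Tr}_E[TV\rho V^\dagger],\qquad S=V^\dagger TV,\qquad \Psi[\rho]=\Lambda[S^{-1/2}\rho S^{-1/2}].$$
Since $z_E$ has a non-zero component in $F$, we have $\|V^\dagger W(tz_E)V\|_\infty\le e^{-ct^2}$. Therefore $\|S-1\|_\infty\le Ce^{-cs^2}$. The map $\Lambda$ is completely positive, with diamond norm $\|S\|_\infty$. It follows that $\Psi$ is a channel and that $\|\Psi-\Lambda\|_\diamond\le Ce^{-cs^2}$.

The term $j=0$ in $\Lambda$ is $\Phi$, so Eq. (2) gives $\|\Delta[\rho_\alpha]\|\le Ce^{-cs^2}$ for all $\alpha$. Thus $\Psi$ is $(\epsilon,\infty)$-consistent when $s^2$ is a sufficiently large multiple of $L$.

Now consider the coherent states $\phi_j=W(jsz)|0\rangle$, for $0\le j<d$. They have $O(L)$ photons, and $V\phi_j=W(jsz_B)W(jsz_E)V|0\rangle$. In $\Lambda[|\phi_j\rangle\langle\phi_l|]$, exactly one term of $T$ cancels the relative displacement of the environment. Equation (2) bounds all the others, so
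$$\Psi[|\phi_j\rangle\langle\phi_l|]=W(jsz_B)\,\Phi[\rho_0]\,W(lsz_B)^\dagger+O(e^{-cs^2}).\tag{3}$$
In contrast, Eq. (2) gives $\|\Phi[|\phi_1\rangle\langle0|]\|\le2e^{-cs^2}$. Hence $\|\Delta[|\phi_1\rangle\langle0|]\|\ge\frac12$, and Lemma 4(b) gives the lower bound in Theorem 2.

To decode, choose a quadrature of $B$ that $W(tz_B)$ shifts by $t$. Let $Q_j$ project onto the values for which $js$ is the nearest of the points $0,s,\dots,(d-1)s$. Define the isometry
$$Y=\sum_j|j\rangle\otimes W(-jsz_B)Q_j ,$$
and let $\mathcal D$ apply $Y$ and discard $B$. Gaussian tail bounds give
$$YW(jsz_B)V|0\rangle=|j\rangle\otimes V|0\rangle+O(e^{-cs^2}).$$
By Eq. (3), $\mathcal D\circ\Psi$ therefore sends $|\phi_j\rangle\langle\phi_l|$ to $|j\rangle\langle l|+O(e^{-cs^2})$. The Gram matrix of the $\phi_j$ is $1+O(e^{-cs^2})$, so orthonormalising them gives the required encoding. This proves Theorem 3.

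### B. Split channels that are not rigid

Here $A_2$ is non-empty and $\sigma=\frac12(\sigma_++\sigma_-)$ for two distinct states $\sigma_\pm$. Choose $0\ne z\in A_2$. Let $\Psi$ perform the measurement $\frac12(1\pm\mathrm{Re}\,W(sz))$ on the discarded modes, and prepare $\sigma_\pm$ according to the outcome. Up to $U_{\rm out}$,
$$\Delta[\rho]=\mathrm{Tr}_{A_2}\big[(\mathrm{Re}\,W(sz))\,U_{\rm in}\rho U_{\rm in}^\dagger\big]\otimes\tfrac12(\sigma_+-\sigma_-).$$
Equation (2), with $V=U_{\rm in}$ and $E=A_2$, gives consistency for $s^2=CL$. The state $\phi=U_{\rm in}^\dagger W(sz)U_{\rm in}|0\rangle$ has $O(L)$ photons, and the first factor of $\Delta[|\phi\rangle\langle0|]$ has norm $\frac12+O(e^{-cs^2})$. Lemma 4(b) applies again.

## V. Examples

A split channel from one mode to one mode either keeps its input, and is unitary, or discards it. The only rigid one-mode Gaussian channels are therefore unitaries and preparations of pure states. Table I lists some consequences.

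| Learned channel | Error as $\epsilon\to0$ |
|---|---|
| Any one-mode unitary, including Kerr and cubic phase gates | $\Theta(\sqrt\epsilon)$ |
| The same gate after a fixed loss $0<\gamma\le\frac12$ | $\Theta(L^{-1/2})$ |
| Amplification, thermal loss or additive noise | $\Theta(L^{-1/2})$ |
| Heterodyne detection and re-preparation | $\Theta(L^{-1/2})$ |
| Appending a thermal mode, or discarding a mode | $O(\epsilon^c)$ |
| Resetting a mode to the vacuum | $O(\epsilon^c)$ |
| Resetting a mode to a thermal state | $\Theta(L^{-1/2})$ |

*Table I. Behaviour of $\omega_\Phi(\epsilon,\infty,\bar n)$ at fixed $\bar n$, with the target unrestricted.*

Heterodyne detection followed by coherent state preparation breaks entanglement, but it is not split. By Theorem 3, it agrees to within $e^{-c\bar n}$ on all coherent states with an almost perfect qubit memory that uses $\bar n$ photons. Exchanging the two channels one use at a time shows that any experiment with classically chosen coherent probes needs $e^{\Omega(\bar n)}$ uses to tell them apart. This remains true with adaptivity and collective measurements.

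## VI. Comparison with existing works

Inserting a constant coherent state error $\epsilon$ into Theorem 3 of Ref. [5] gives, at fixed $\bar n$, a bound of order $\sqrt{\log L/L}$ for one mode without an idler. Our Theorem 1 replaces this by the optimal $\sqrt\epsilon$ when the learned channel is unitary. Our Theorem 2 shows that no polynomial improvement exists for a Gaussian channel that is not rigid.

Polynomial guarantees in the energy-constrained diamond norm are known when the *target* is promised to be a Gaussian unitary [9] or a one-mode unitary with bounded output energy [10]. They have also been reported for targets promised to be Gaussian channels [11]. Our results show that, for extrapolation from coherent states, the promise of unitarity can be dropped, whereas the promise of Gaussianity for a noisy channel cannot. Coherent state cost functions [12] and benchmarks [13,14] concern average fidelities, rather than the worst input.

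The closest precedent for our lower bounds is the work of Oh et al. [15] and Baiju et al. [16]. They hide rapid oscillations in the probability density of a random displacement, and we borrow this idea. For additive noise, their constructions already contain the logarithmic obstruction. Pure loss has no such density to modulate, since it is extreme. Our additional step is to modulate a quantum environment and then repair the normalisation, and to identify exactly when generalisation fails.

Cat states can also be protected from loss by preparing the incoming environment in a non-Gaussian state [17,18]. Those schemes are not designed to preserve the response to coherent states, which is the constraint here. Finally, Lemma 6 is a quantitative use of the polarisation argument behind Calabi's rigidity theorem [19].

## VII. Conclusion

How far coherent state data can be trusted depends strongly on the model that fits it. A one-mode unitary model can be trusted up to order $1/\epsilon$ photons, given sufficiently bright probes. A lossy model can be trusted up to order $\gamma^{-1}\log(1+\gamma/\epsilon)$ photons. Among Gaussian models, only the rigid ones generalise polynomially.

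We have not optimised the constants, found the best exponent for multimode rigid channels, or obtained matching bounds for $\tau^2<L$. A classification of non-Gaussian channels also remains open.

## Appendix A: Cut-offs and test states

For $m$ modes, write $d\alpha=d^{2m}\alpha/\pi^m$ and $r^2=2(n+m)$. Every unit vector $\psi$ of input and idler with $P_n\psi=\psi$ has a representation
$$\psi=\int_{|\alpha|\le r}|\alpha\rangle\otimes u_\alpha\,d\alpha,\qquad \int\|u_\alpha\|^2d\alpha\le2,\qquad\Big(\int\|u_\alpha\|d\alpha\Big)^2\le\frac{2r^{2m}}{m!}.\tag{A1}$$
All integrals involving $u_\alpha$ are over this ball.

Indeed, $\Pi=\int_{|\alpha|\le r}\rho_\alpha\, d\alpha$ acts on the $k$-photon subspace as the probability that a gamma variable of unit scale and mean $k+m$ is at most $r^2$. By Markov's inequality, this is at least $\frac12$ for $k\le n$. Take $u_\alpha=\langle\alpha|\Pi^{-1}\psi$. Then $\int\|u_\alpha\|^2d\alpha=\langle\psi|\Pi^{-1}|\psi\rangle\le2$, and the last bound follows from Cauchy–Schwarz.

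Since $\int\rho_{\sqrt\eta\alpha}\,d\alpha=\eta^{-m}$ over all of phase space, any square-integrable vector-valued function $v$ obeys
$$\Big\|\int|\sqrt\eta\alpha\rangle\otimes v_\alpha\,d\alpha\Big\|^2\le\eta^{-m}\int\|v_\alpha\|^2d\alpha.\tag{A2}$$

We also use the polarisation identity
$$|u\rangle\langle v|=\frac14\sum_{k=0}^3i^k\,|u+i^kv\rangle\langle u+i^kv|.\tag{A3}$$

*Proof of Lemma 4(a).* By Eq. (A3) and rescaling, $\|\Delta[|u\rangle\langle v|]\|\le2\delta_n\|u\|\|v\|$ for $u,v$ in the range of $P_n$. Purify the input to a vector $\psi$, and set $\psi_0=P_1\psi$ and $\psi_j=(P_{2^j}-P_{2^{j-1}})\psi$. Then $\sum_j2^j\|\psi_j\|^2\le3\bar n$, and
$$|\psi\rangle\langle\psi|=|\psi_0\rangle\langle\psi_0|+\sum_{j\ge1}\Big(|\psi_j\rangle\langle P_{2^j}\psi|+|P_{2^{j-1}}\psi\rangle\langle\psi_j|\Big).$$
Consequently,
$$\|\Delta[|\psi\rangle\langle\psi|]\|\le4\sum_j\delta_{2^j}\|\psi_j\|\le4\sqrt{3\bar n}\,\Big(\sum_j2^{-j}\delta_{2^j}^2\Big)^{1/2}.$$
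Use the hypothesis for $2^j\le\nu$, and $\delta_{2^j}\le2$ otherwise. Both geometric sums are $O(1/\nu)$. ∎

*Proof of Lemma 4(b).* Let $t=\frac12\min\{1,\sqrt{\bar n/\nu}\}$ and $v_k=t\phi+i^k|0\rangle$. Then $\frac12\le\|v_k\|\le\frac32$, so the normalised vectors have average photon number at most $4t^2\nu\le\bar n$. By Eq. (A3), some $k$ satisfies $\|\Delta[|v_k\rangle\langle v_k|]\|\ge tc$. Normalising costs a factor of at most $9/4$. ∎

## Appendix B: Slow variation of the environment

We prove Lemma 5. Let $V$ be a Stinespring isometry of $\Psi$. For $|\alpha|\le\tau$, write
$$V|\alpha\rangle=|\sqrt\eta\alpha\rangle\otimes f_\alpha+g_\alpha,\qquad f_\alpha=\langle\sqrt\eta\alpha|_B\,V|\alpha\rangle .$$
Then
$$\Delta[\rho_\alpha]\,|\sqrt\eta\alpha\rangle=-\|g_\alpha\|^2\,|\sqrt\eta\alpha\rangle+\langle f_\alpha|_E\,g_\alpha .$$
The two terms are orthogonal, so consistency implies
$$1-\|f_\alpha\|^2=\|g_\alpha\|^2\le\epsilon,\qquad\|\langle f_\alpha|_E\,g_\alpha\|\le\epsilon.\tag{B1}$$

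Take $\alpha,\beta$ on one ray from the origin, with $|\alpha-\beta|\le1$, and put $x=\|f_\alpha-f_\beta\|$. Expand $\langle\beta|V^\dagger V|\alpha\rangle=e^{-|\alpha-\beta|^2/2}$. By Eq. (B1), each cross term is at most $\epsilon+x\sqrt\epsilon$ in modulus, and $|\langle g_\beta|g_\alpha\rangle|\le\epsilon$. Hence
$$\big|\langle f_\beta|f_\alpha\rangle-e^{-\gamma|\alpha-\beta|^2/2}\big|\le\sqrt e\,(3\epsilon+2x\sqrt\epsilon).$$
With $\lambda=\gamma+\epsilon$, this gives
$$x^2/2\le|1-\langle f_\beta|f_\alpha\rangle|\le5\lambda+4x\sqrt\lambda .$$
It follows that
$$x\le10\sqrt\lambda,\qquad|1-\langle f_\beta|f_\alpha\rangle|\le45\lambda.\tag{B2}$$

For $|\alpha|\le r$, divide the segment from $0$ to $\alpha$ into $\lceil r\rceil$ equal steps, with environment vectors $f^{(j)}$. By Eq. (B2), $\|f^{(j)}-f_0\|\le10j\sqrt\lambda$. Writing $f_0=f^{(j)}+(f_0-f^{(j)})$, we also get
$$|\langle f_0|f^{(j+1)}-f^{(j)}\rangle|\le46\lambda+100j\lambda .$$
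Summing over $j$, and using Eq. (B1) for the second inequality below,
$$|\langle f_0|f_\alpha\rangle-1|\le Cr^2\lambda,\qquad\|\langle f_0|_E\,g_\alpha\|\le Cr\lambda.\tag{B3}$$

Compare the contraction $K=\langle f_0|_EV$ with $K_0=\eta^{\hat n/2}$, where $\hat n$ is the total photon number. Since $K_0|\alpha\rangle=e^{-\gamma|\alpha|^2/2}|\sqrt\eta\alpha\rangle$, for $\psi$ as in Eq. (A1) we have
$$(K-K_0)\psi=\int\Big[\big(\langle f_0|f_\alpha\rangle-e^{-\gamma|\alpha|^2/2}\big)|\sqrt\eta\alpha\rangle+\langle f_0|_E\,g_\alpha\Big]\otimes u_\alpha\,d\alpha .$$
By Eqs. (A1), (A2) and (B3), this has norm at most $C_m\lambda(r^2+r^{m+1})$. Also, $\|K_0\psi-\psi\|\le n\gamma$. Thus
$$\|K\psi-\psi\|\le C_m\lambda n^{(m+1)/2}.$$

The operator $\Psi[|\psi\rangle\langle\psi|]-K|\psi\rangle\langle\psi|K^\dagger$ is positive, with trace $1-\|K\psi\|^2$. Therefore
$$\big\|\Psi[|\psi\rangle\langle\psi|]-|\psi\rangle\langle\psi|\big\|\le4\|K\psi-\psi\| .$$
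The same estimate applies to $\mathcal L_\eta^{\otimes m}$, which is consistent with itself. The triangle inequality completes the proof. ∎

## Appendix C: Approximate holomorphy of the environment

We prove Lemma 6, keeping the notation of Appendix B with $m=1$. Set
$$R=8r,\qquad M=e^{\gamma R^2},\qquad\mu=R\sqrt\epsilon ,$$
so that $R^2\le256n\le\tau^2$. We show that $\delta_n\le CM\mu^{2/5}$. We may assume that $\mu\le1$.

**A holomorphic approximation.** Let $a$ and $b$ be the input and output annihilation operators. The function
$$H(\alpha)=e^{\gamma|\alpha|^2/2}f_\alpha=e^{-\eta|\alpha|^2}\langle0|_B\,e^{\sqrt\eta\bar\alpha b}\,V e^{\alpha a^\dagger}|0\rangle$$
is smooth, and
$$\partial_{\bar\alpha}H=\sqrt\eta\,e^{\gamma|\alpha|^2/2}\langle\sqrt\eta\alpha|_B\,(b-\sqrt\eta\alpha)\,V|\alpha\rangle .$$
The vector $(b^\dagger-\sqrt\eta\bar\alpha)|\sqrt\eta\alpha\rangle$ has norm one and is orthogonal to $|\sqrt\eta\alpha\rangle$. Only $g_\alpha$ contributes, so $\|\partial_{\bar\alpha}H\|\le\sqrt{M\epsilon}$ for $|\alpha|\le R$.

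Let $h$ be the Cauchy integral of $H$ over the circle of radius $R$. It is holomorphic inside that circle, where the Cauchy–Pompeiu formula gives
$$\|H(\alpha)-h(\alpha)\|\le\frac{\sqrt{M\epsilon}}\pi\int_{|z|<R}\frac{d^2z}{|z-\alpha|}\le2\mu\sqrt M.\tag{C1}$$
In particular, $\|h\|\le3\sqrt M$.

**From norms to inner products.** The function
$$k(z,w)=\langle h(\bar w)|h(z)\rangle-e^{\gamma zw}$$
is holomorphic for $|z|,|w|<R$, and $|k|\le10M$ there. By Eqs. (B1) and (C1),
$$|k(z,\bar z)|\le(8\mu+\epsilon)M\le10M\mu .$$

Given $|z|,|w|\le R/4$, put $p=(z+\bar w)/2$ and $q=(z-\bar w)/(2i)$. Consider $t\mapsto k(p+tq,\bar p+t\bar q)$ on the upper half-disc of radius $2$. It is bounded by $10M$, it is bounded by $10M\mu$ on the diameter, and its value at $t=i$ is $k(z,w)$. The harmonic measure of the diameter at $i$ is $1-\frac4\pi\arctan\frac12>\frac25$. Subharmonicity of the logarithm of the modulus therefore gives
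$$|k(z,w)|\le10M\mu^{2/5}.$$
Since $R/4=2r$, Cauchy's estimates for the Taylor coefficients of $k$ yield
$$\sum_{j,l\ge0}|k_{jl}|\,r^{j+l}\le40M\mu^{2/5}.\tag{C2}$$

**Comparing the outputs.** For $\psi$ as in Eq. (A1), define
$$\tilde\psi=\int e^{-\gamma|\alpha|^2/2}|\sqrt\eta\alpha\rangle\otimes h(\alpha)\otimes u_\alpha\,d\alpha,\qquad v_j=\int\alpha^je^{-\gamma|\alpha|^2/2}|\sqrt\eta\alpha\rangle\otimes u_\alpha\,d\alpha .$$
Equations (A1), (A2), (B1) and (C1) give $\|v_j\|\le2r^j$ and
$$\|V\psi-\tilde\psi\|\le r\sqrt{2\epsilon}+4\mu\sqrt M\le5\mu\sqrt M .$$
Hence $\mathrm{Tr}_E|\tilde\psi\rangle\langle\tilde\psi|$ is within $35\mu M$ of $\Psi[|\psi\rangle\langle\psi|]$. On the other hand,
$$\mathcal L_\eta[|\alpha\rangle\langle\beta|]=e^{\gamma\alpha\bar\beta-\gamma(|\alpha|^2+|\beta|^2)/2}\,|\sqrt\eta\alpha\rangle\langle\sqrt\eta\beta| ,$$
and so
$$\mathrm{Tr}_E|\tilde\psi\rangle\langle\tilde\psi|-\mathcal L_\eta[|\psi\rangle\langle\psi|]=\sum_{j,l}k_{jl}\,|v_j\rangle\langle v_l| .$$
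By Eq. (C2), this has trace norm at most $160M\mu^{2/5}$. ∎

## Appendix D: Targets that saturate the bound for lossy gates

By Lemma 4(b), it suffices to find consistent targets with $\|\Delta[|\phi\rangle\langle0|]\|\ge c$, first for a state $\phi$ with $O(\tau^2)$ photons and then for one with $O(n_*)$ photons. Let $V_0|\alpha\rangle=|\sqrt\eta\alpha\rangle|\sqrt\gamma\alpha\rangle$ be the dilation of $\mathcal L_\eta$. Let $C_0$ be a large universal constant, fixed in part 3.

### 1. Finite probe energy

Take $n=\lceil5\tau^2\rceil+1$, and define $\Psi$ by
$$V=V_0P_n-(1-P_n)\otimes|0\rangle_E .$$
This is an isometry, because the two terms have disjoint output photon numbers. For $|\alpha|\le\tau$, Markov's inequality for $2^{\hat n}$ gives
$$\|\Delta[\rho_\alpha]\|\le4\|(1-P_n)|\alpha\rangle\|\le4\big(2^{-n-1}e^{\tau^2}\big)^{1/2}\le2e^{-\tau^2}\le\epsilon .$$
For the Fock state $\phi=|n+1\rangle$, we have $\|\Delta[|\phi\rangle\langle0|]\|=1+\eta^{(n+1)/2}\ge1$.

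### 2. The case $\gamma\le C_0\epsilon$

Let $\Psi=\mathcal C_s\circ\mathcal L_\eta$, where $\mathcal C_s$ applies a random displacement with density $e^{-|z|^2/s}/(\pi s)$, and $s=\epsilon/2$. On every coherent state, the error is $2s/(1+s)\le\epsilon$.

Take the coherent state $\phi=|\beta\rangle$ with $\beta^2=1/\epsilon=O(n_*)$. A Gaussian integral gives
$$\big|\langle\sqrt\eta\beta|\,\Delta[|\beta\rangle\langle0|]\,|0\rangle\big|=e^{-\gamma\beta^2/2}\Big(1-\frac{e^{-\eta\beta^2s/(1+s)}}{1+s}\Big)\ge e^{-C_0/2}\big(1-e^{-1/6}\big).$$

### 3. The case $\gamma>C_0\epsilon$

Let $\hat q=a+a^\dagger$ and $\hat p=i(a^\dagger-a)$. Define
$$\kappa^2=9\log(\gamma/\epsilon),\quad k=\sqrt\gamma\,\kappa,\quad\xi=e^{-\eta\kappa^2/2},\quad h=\sqrt\xi\,k,\quad\theta=\sqrt\xi\,k^2 .$$
Increasing $C_0$ makes $\kappa$ as large as we wish. Since $\eta\ge\frac12$,
$$h^2\le\theta\le\epsilon\,\kappa^2e^{-\kappa^2/72}.\tag{D1}$$

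Use the grating $T=1+\cos(\kappa\hat p_E)$, and let $\Lambda[\rho]=\mathrm{Tr}_E[TV_0\rho V_0^\dagger]$. This map is completely positive and has norm at most $2$. Moreover,
$$\Lambda[|\alpha\rangle\langle\beta|]=\langle\sqrt\gamma\beta|T|\sqrt\gamma\alpha\rangle\,|\sqrt\eta\alpha\rangle\langle\sqrt\eta\beta|,\qquad V_0^\dagger TV_0=S(\hat p),\tag{D2}$$
where $S(p)=1+\xi\cos kp$.

Normalising with $S^{-1/2}$ alone would displace coherent states by an amount of order $\xi k$, which can exceed $\epsilon$ when $\gamma$ is small. We cancel this drift with a weak measurement and a conditional displacement. Put
$$w=\frac{S'}{hS}=-\frac{\sqrt\xi\sin kp}{S},\qquad G_\pm=S(\hat p)^{-1/2}\,e^{\pm ih\hat q/2}\sqrt{\frac{1\pm w(\hat p)}2},$$
and define
$$\Psi[\rho]=\sum_\pm\Lambda[G_\pm\rho G_\pm^\dagger].$$
Since $\sum_\pm G_\pm^\dagger S(\hat p)G_\pm=1$, this is a channel.

*Consistency.* Fix $\alpha$, let $p_\alpha=\langle\alpha|\hat p|\alpha\rangle$, and put
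$$\chi=(\hat p-p_\alpha)\rho_\alpha+\rho_\alpha(\hat p-p_\alpha).$$
Scalar functions below are evaluated at $p_\alpha$. Errors are in trace norm, with universal constants.

Each of the functions $\varphi=S^{-1/2}$ and $\varphi=\sqrt{(1\pm w)/2}$ satisfies $\varphi=O(1)$, $\varphi'=O(h)$ and $\varphi''=O(\theta)$ on the whole line. The central quadrature moments of $|\alpha\rangle$ do not depend on $\alpha$. Taylor's theorem therefore gives
$$\varphi(\hat p)\rho_\alpha\varphi(\hat p)=\varphi^2\rho_\alpha+\varphi\varphi'\chi+O(\theta),\qquad\varphi(\hat p)\chi\varphi(\hat p)=\varphi^2\chi+O(h).$$
Likewise, $i(\hat q-q_\alpha)|\alpha\rangle=(\hat p-p_\alpha)|\alpha\rangle$, where $q_\alpha$ is the mean of $\hat q$. So conjugation by $e^{\pm ih\hat q/2}$ sends $\rho_\alpha$ to $\rho_\alpha\pm\frac h2\chi+O(h^2)$, and $\chi$ to $\chi+O(h)$.

After the measurement and displacement, the state is thus
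$$\sum_\pm\Big[\frac{1\pm w}2\Big(\rho_\alpha\pm\frac h2\chi\Big)\pm\frac{w'}4\chi\Big]+O(\theta)=\rho_\alpha+\frac{S'}{2S}\chi+O(\theta).$$
Conjugation by $S(\hat p)^{-1/2}$ cancels the term in $\chi$ and leaves $S^{-1}\rho_\alpha+O(\theta)$. By Eq. (D2), $\Psi[\rho_\alpha]$ is a multiple of $\rho_{\sqrt\eta\alpha}$, up to $O(\theta)$. Taking the trace shows that the multiple is $1+O(\theta)$. By Eq. (D1), $\Psi$ is $(\epsilon,\infty)$-consistent once $C_0$ is large enough.

*The test state.* Take $\beta=\kappa/\sqrt\gamma$, so that $\beta^2\le9n_*$. For $v=|0\rangle$ or $v=|\beta\rangle$,
$$\|G_\pm v-2^{-1/2}v\|\le C\big(\sqrt\xi+h(1+\beta)\big)\le C\kappa^2\sqrt\xi .$$
Also, $\langle0|\cos(\kappa\hat p)|\kappa\rangle=\frac12(1+e^{-2\kappa^2})$, where $|\kappa\rangle$ is a coherent state. Equation (D2) now gives
$$\|\Delta[|\beta\rangle\langle0|]\|\ge\tfrac12-C\kappa^2\sqrt\xi\ge\tfrac14$$
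for large enough $C_0$. This completes the proof of Theorem 1. ∎

## Appendix E: Upper bounds for Gaussian channels

### 1. A bound for every channel

Let $\Psi$ and $\Phi$ be any $(\epsilon,\infty)$-consistent pair with $m$ input modes. Let $X$ be the image of a contraction under the adjoint of $\Delta$. Then $\|X\|_\infty\le2$, and $|\langle\alpha|X|\alpha\rangle|\le\epsilon$ for all $\alpha$.

Given $\alpha$ and $\beta$, set $p=(\alpha+\beta)/2$ and $q=(\alpha-\beta)/(2i)$. The function
$$t\mapsto\frac{\langle p+\bar tq|X|p+tq\rangle}{\langle p+\bar tq|p+tq\rangle}$$
is entire. It is bounded by $\epsilon$ on the real axis, and by $2e^{2|q|^2(\mathrm{Im}\,t)^2}$ everywhere. The three-lines theorem on $0\le\mathrm{Im}\,t\le2$, evaluated at $t=i$, gives
$$\|\Delta[|\alpha\rangle\langle\beta|]\|\le\sqrt{2\epsilon}\,e^{|\alpha-\beta|^2/2}.$$
Inserting this in Eq. (A1), we obtain
$$\delta_n\le3\sqrt\epsilon\,e^{6(n+m)}.\tag{E1}$$
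For $n\le L/24$, this is at most $C_me^{-L/4}\le C_m(n/L)^{3/4}$. For larger $n$, the last bound follows from $\delta_n\le2$. Lemma 4(a) gives $\omega_\Phi\le C_m\sqrt{\bar n/L}$.

### 2. Rigid channels

We may drop $U_{\rm out}$. We may also drop $U_{\rm in}$, at the cost of replacing $\epsilon$ by $C\epsilon^c$ and $\bar n$ by $C\bar n$. Indeed, $U_{\rm in}^\dagger|\alpha\rangle$ is a displaced copy of a fixed Gaussian vector $g$, which satisfies $\|(1-P_n)g\|\le Ce^{-cn}$. Composing both channels with an input displacement preserves consistency. Equation (E1), with $n=\lceil L/24\rceil$, then gives
$$\|\Delta[U_{\rm in}^\dagger\rho_\alpha U_{\rm in}]\|\le C\epsilon^c\quad\text{for all }\alpha .$$

So let $\Phi[\rho]=\mathrm{Tr}_{A_2}[\rho]\otimes\sigma$, with output systems $B_1$ and $B_2$. Call a quantity *small* if it is at most $Cn^a\epsilon^b$, for constants $a\ge1$ and $b>0$. We write $\approx$ for equality up to a small trace norm. We use two facts.

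- On $m'$ modes, $P_n\le e(n+1)^{m'}\vartheta$, where $\vartheta$ is the thermal state with $n$ photons per mode. This follows by comparing eigenvalues. Note that $\vartheta$ is a mixture of coherent states.
- If a state $J_{XY}$ and a pure state $\phi_X$ obey $\mathrm{Tr}[(1-\phi)J]\le x$, then $\|J-\phi\otimes J_Y\|\le2\sqrt x+x$. This follows from the gentle measurement inequality $\|J-\phi J\phi\|\le2\sqrt x$.

Let $\Omega_i$ be a maximally entangled state between an idler $I_i$ and the subspace of $A_i$ with at most $n$ photons. Put $J=\Psi[\Omega_1\otimes\Omega_2]$.

For every coherent state $\rho_\beta$ of $A_2$, the channel $\mathrm{Tr}_{B_2}\Psi[\,\cdot\otimes\rho_\beta]$ is consistent with the identity. By Lemma 5 with $\gamma=0$, the quantity $\mathrm{Tr}[(1-\Omega_1)\Psi[\Omega_1\otimes\rho_\beta]]$ is small, uniformly in $\beta$. The first fact and positivity show that $\mathrm{Tr}[(1-\Omega_1)J]$ is small. By the second fact,
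$$J\approx\Omega_1\otimes J_{B_2I_2}.$$

If $\sigma$ is pure, the first fact also shows that $\mathrm{Tr}[(1-\sigma)J]$ is small. Hence $J\approx\Omega_1\otimes\sigma\otimes J_{I_2}$, where $J_{I_2}$ is maximally mixed. If instead $A_2$ is empty, then $J\approx\Omega_1\otimes J_{B_2}$. In either case,
$$J\approx\Phi'[\Omega_1\otimes\Omega_2],\qquad\Phi'[\rho]=\mathrm{Tr}_{A_2}[\rho]\otimes\sigma',$$
for some state $\sigma'$.

Every pure input with at most $n$ photons is obtained from $\Omega_1\otimes\Omega_2$ by applying an operator $Z$ to the idlers, with $\|Z\|_\infty^2\le(n+1)^m$. Thus $\Psi\approx\Phi'$ on all such inputs. Taking the vacuum as input shows that $\sigma'\approx\sigma$, and so $\delta_n$ is small. Together with $\delta_n\le2$, this gives
$$\delta_n\le C\big(n\epsilon^{b/a}\big)^{3/4}.$$
Lemma 4(a) completes the proof of Theorem 2. ∎
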